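\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,a4}
\usepackage[authoryear]{natbib}

\def\dd{\mathrm{d}}
\def\TT{^\top}
\def\R{\mathbb{R}}
\def\SX{{\mathscr X}}
\def\SO{\mathcal{O}}
\def\ab{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\eb{\mathbf{e}}
\def\Eb{\mathbf{E}}
\def\Ib{\mathbf{I}}
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Wb{\mathbf{W}}
\def\one{\mathbf{1}}
\def\omb{\boldsymbol{\omega}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Optimal Design Measures for the Discrimination of\\ Isotropic Gaussian Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies design measures on $\R^d$ that maximise $\phi_p$, the integrated $p$-th power of the absolute difference between two isotropic covariance kernels. Yousefi, Pronzato, Hainy, M\"uller and Wynn showed that a regular simplex solves the simplified problem corresponding to $p=\infty$, and left the case of finite $p$ open. For a large enough design space and under mild regularity conditions, we solve it in every dimension for all $p\geq C\log(d+1)$. Apart from one degenerate case, which is also solved, the optimal measure is unique up to isometry and is supported on the $d+2$ vertices of a symmetric bipyramid. In high dimension a second regime appears, in which the only optimal design is a regular cross-polytope. The cross-polytope regime ends at $\lambda p=\log d+\SO(1)$ and the bipyramid regime starts at $\lambda p=2\log d-\log\log d+\SO(1)$, where $\lambda$ is an explicit function of the two kernels.
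\end{abstract}

\section{Introduction}

Designing an experiment so as to tell two regression models apart is a classical topic (cf.\ \citet{AF}). Much less is known when the rival models are Gaussian processes that differ through their covariance kernels $K_0$ and $K_1$. For that situation, \citet{Y} proposed to maximise the integral $\phi_p(\xi)$ of $|K_1-K_0|^p$ with respect to $\xi\otimes\xi$, over all design measures $\xi$. This criterion is not concave, and no equivalence theorem is available to certify optimality.

For isotropic kernels whose difference is largest at a distance $\Delta$, Theorem~2 of \citet{Y} solves the limiting problem in which $|K_1-K_0|^p$ is replaced by the indicator of that distance. By the theorem of \citet{MS}, the uniform measure on a regular simplex of edge $\Delta$ is then optimal. The same authors observed that, for finite $p$, the simplex is improved by sharing the weight of one vertex with its mirror image in the opposite face. They did not expect the resulting $(d+2)$-point design to be optimal either, and the true optimum was left undetermined.

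Related questions arise for interacting particles. \citet{LM1} and \citet{DLM} proved that the regular simplex minimises certain power-law energies; these grow at infinity, and so penalise the mirror image. \citet{CFP} showed that mildly repulsive potentials have finitely supported minimisers, and \citet{Shu} that a narrow potential well breaks radial symmetry. On projective space, \citet{LM2} showed that the solution for $p=\infty$ remains exactly optimal for large finite powers of the angle. Our situation differs in that the limiting problem has a continuum of non-congruent solutions, between which an exponentially small term has to decide. To our knowledge, the optimal measures have not been identified before.

We first extend the simplex theorem from the indicator to every function lying below a truncated quartic (Section~\ref{S:simplex}). This bound shows that, for large $p$, the support of an optimal measure falls into $d+1$ groups (Section~\ref{S:properties}). Our main result is that, for $p\geq C\log(d+1)$, the optimal measure is unique and is a slightly deformed copy of the $(d+2)$-point design above, unless the kernels coincide at the distance between a vertex and its mirror image (Section~\ref{S:large-p}). When instead $p$ is fixed, though large enough, and the dimension is high, the optimum is a regular cross-polytope (Section~\ref{S:large-d}). The values of $p$ at which these two regimes end are determined up to additive constants (Section~\ref{S:transitions}). Section~\ref{S:example} illustrates the results for two Gaussian kernels, and two geometric lemmas are proved in the Appendix.

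\section{Notation}\label{S:notation}

Let $K_i(x,y)=\Psi_i(\|x-y\|)$, $i=0,1$, and let $\psi$ be the function $|\Psi_1-\Psi_0|$ divided by its maximum. We make two assumptions.
\begin{itemize}
\item[(A1)] $\Psi_1-\Psi_0$ is twice continuously differentiable on $(0,\infty)$, $\psi(0)=0$, and $\psi(t)=\SO(t^a)$ as $t\to0$ for some $a>0$.
\item[(A2)] $\psi$ equals 1 at a single point $\Delta$, $\psi''(\Delta)<0$, and $\limsup_{t\to\infty}\psi(t)<1$.
\end{itemize}
Positive definiteness of the $K_i$ is never used. We choose the unit of length so that $\Delta=1$. A probability measure on a compact set $\SX\subset\R^d$ is called optimal when it maximises
\[
\phi_p(\xi)=\int_{\SX^2}\psi^p(\|x-y\|)\,\dd\xi(x)\dd\xi(y)\,.
\]
Optimal measures exist by compactness. Except in Section~\ref{S:simplex}, we suppose that $\SX$ contains a closed ball of radius 2.

In a regular $d$-simplex with unit edges, a vertex and its mirror image in the opposite face are at distance $L=(2+2/d)^{1/2}\in(\sqrt2,2]$. We write
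\[
\ell=\psi(L)\,,\qquad \lambda=-\log\psi(\sqrt2)\in(0,\infty]\,.
\]
For $\alpha\in[0,1]$, the measure $\xi_\alpha$ gives weights $\alpha/(d+1)$ and $(1-\alpha)/(d+1)$ to these two points, and $1/(d+1)$ to each of the other $d$ vertices. Thus $\xi_0$ is the simplex design, and
\begin{equation}\label{xi-alpha}
\phi_p(\xi_\alpha)=\frac{d}{d+1}+\frac{2\alpha(1-\alpha)\,\ell^p}{(d+1)^2}\,.
\end{equation}

For two points $x,y$ at distance $t$, we define the kernels
\[
b=1-t^2\,,\qquad f=\psi^p(t)\,,\qquad g=1-f\,,\qquad h=\min\{1,b^2\}\,,
\]
and write $g=G(b)$ when $g$ is regarded as a function of $b$. For a kernel $k$ and a measure $\nu$, $I_\nu[k]$ is the integral of $k$ with respect to $\nu\otimes\nu$. When the origin is placed at the mean of $\xi$, we also use
\begin{equation}\label{centred}
r_x=\|x\|^2-\tfrac12\,,\quad \sigma=r_x+r_y\,,\quad v=2\,x\TT y\,,\quad\mbox{so that}\quad b=v-\sigma\,,\quad I_\xi[v]=I_\xi[v\sigma]=0\,.
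\end{equation}

The positive constants $c$, $C$, and those implied by $\SO(\cdot)$, may change from line to line. They depend on $\psi$ only, and \emph{never on $d$, $p$ or $\SX$}. Except in Section~\ref{S:simplex}, we assume that $p\geq p_0$, where $p_0$ is large enough and depends on $\psi$ only.

A few elementary estimates will be used repeatedly. Fix $\rho\in(0,1)$ such that $\psi(t)\leq\rho$ whenever $|t-1|\geq1/5$. On $[1.2,3]$ the function $\psi$ is Lipschitz, and
\begin{equation}\label{far}
(\psi^p)'=\SO(p\,\psi^{p-1})\,,\qquad (\psi^p)''=\SO(p^2\psi^{p-2})\,.
\end{equation}
The ratio $\log(1-b^2)/\log\psi(t)$, taken as zero where $\psi$ vanishes, is bounded on $(0,1.4]\setminus\{1\}$. This follows from (A1) near 0, from (A2) near 1, and from compactness elsewhere. Denoting an upper bound by $p_1$, we get
\begin{equation}\label{p1}
f\leq(1-b^2)^{p/p_1}\quad\mbox{for } t\leq1.4\,.
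\end{equation}
Since $1-b^2\leq\min\{2t^2,\exp(-b^2)\}$, and $f\leq\rho^p\leq1/2$ for $t\geq1.2$, it follows that
\begin{equation}\label{basic}
h\leq2g\ \mbox{ always},\qquad f\leq t^{24}\ \mbox{ if } t\leq\tfrac12\,,\qquad b^2\leq Cg/p\ \mbox{ if } g\leq\tfrac1{10}\,.
\end{equation}
Finally, near $b=0$ we can write $G=1-\exp(-p\chi)$ with $\chi(0)=\chi'(0)=0$ and $\chi''(0)>0$. Then $G''=(p\chi''-p^2\chi'^2)\exp(-p\chi)$, and so
\begin{equation}\label{well}
G(0)=G'(0)=0\,,\qquad cp\leq G''(b)\leq Cp\quad\mbox{for } |b|\leq p^{-2/3}\,.
\end{equation}

\section{Bounds and necessary conditions}

\subsection{A class of problems solved by the regular simplex}\label{S:simplex}

Our first result combines the weight-shifting argument of \citet{MS} with the inequality $I_\xi[b^2]\geq1/(d+1)$. The latter is contained in Theorem~1.1 of \citet{DLM}, and we include its short proof.

\begin{thm}\label{Th:simplex}
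Every finite nonnegative measure $\nu$ on $\R^d$, of total mass $m$, satisfies
\begin{equation}\label{h-bound}
I_\nu[h]\geq\frac{m^2}{d+1}\geq2m-(d+1)\,.
\end{equation}
Consequently, if $\SX$ contains a regular $d$-simplex with unit edges and $f\leq\max\{0,t^2(2-t^2)\}$ on $\SX^2$, then $\xi_0$ is optimal and $\max\phi_p=d/(d+1)$.
\end{thm}

\begin{proof}
The second inequality in \eqref{h-bound} is $(m-d-1)^2\geq0$. For the first one we may take $m=1$ and, as $h$ is bounded and continuous, $\nu$ finitely supported. Among the probability measures on that finite set which minimise $I_\xi[h]$, choose one, $\xi$, with smallest support. If $h(x,y)=1$ for two distinct support points, then $I_\xi[h]$ is affine in the direction $\delta_x-\delta_y$, and one of the two points can be removed without increasing it. Hence $h=b^2$ on the support of $\xi$. Let $\Sigma$ be the covariance matrix of $\xi$ and $s=2\,\mathrm{trace}(\Sigma)$. By \eqref{centred},
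\[
I_\xi[b^2]=4\,\mathrm{trace}(\Sigma^2)+I_\xi[\sigma^2]\geq\frac{s^2}{d}+(s-1)^2\geq\frac1{d+1}\,.
\]
The last statement follows from $1-h=\max\{0,t^2(2-t^2)\}$.
\end{proof}

No regularity of $f$ is needed here, so the indicator of $t=1$, which is the case treated by \citet{Y}, is included. By \eqref{p1}, the theorem also applies for all $p\geq p_1$ when the diameter of $\SX$ is at most $1.4$.

\subsection{Properties of optimal measures}\label{S:properties}

From now on $\xi^*$ is an optimal measure and $S$ is its support. We set
\[
M=\frac1{1-\phi_p(\xi^*)}\geq d+1\,,\qquad \mu=M\xi^*\,,\qquad U(x)=\int g(x,y)\,\dd\mu(y)\,,
\]
so that $\mu(\SX)=I_\mu[g]=M$. Optimising over the total mass shows that $\mu$ minimises
\[
J(\nu)=I_\nu[g]-2\,\nu(\SX)
\]
over all finite nonnegative measures on $\SX$, with $J(\mu)=-M$. Parts (i) and (ii) below are the usual first and second-order conditions; see Theorem~1 of \citet{Y} and \citet{CFP}.

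\begin{lem}\label{L:NC}
(i) $U\geq1$ on $\SX$ and $U=1$ on $S$.

(ii) There are unit vectors $u_x$, $x\in S$, in a Hilbert space such that $g(x,y)=\langle u_x,u_y\rangle$, and thus $\|u_x-u_y\|^2=2f(x,y)$.

(iii) If $d\geq4$ and the origin is at the mean of $\xi^*$, then for all $x\in S$,
\[
\int b^2(x,y)\,\dd\xi^*(y)\leq C/d\qquad\mbox{and}\qquad |r_x|\leq C/\sqrt d\,.
\]
\end{lem}

\begin{proof}
Adding a small mass at $x$ gives $U(x)\geq1$. As $U$ is continuous and $\int U\dd\mu=\mu(\SX)$, (i) follows. For a bounded function $\varphi$ and small $\alpha$, we then have
\[
0\leq J[(1+\alpha\varphi)\mu]-J(\mu)=\alpha^2I_{\varphi\mu}[g]\,.
\]
The continuous kernel $g$ is therefore positive semidefinite on $S$, which is (ii).

For $x\in S$, (i) and \eqref{basic} give $\int h(x,y)\dd\xi^*(y)\leq2/(d+1)<1/2$. Each ball of radius $\sqrt2$ centred in $S$ thus has $\xi^*$-measure above $1/2$, so any two of them meet. Hence $|b|\leq7$ and $b^2\leq49h$ on $S^2$, which proves the first bound in (iii). It implies that $r_x+\int r_y\,\dd\xi^*(y)=-\int b(x,y)\dd\xi^*(y)$ is $\SO(d^{-1/2})$ on $S$. Integration in $x$ shows that $\int r_y\,\dd\xi^*(y)=\SO(d^{-1/2})$, and the second bound follows.
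\end{proof}

We call a number $\eta\in(0,\rho^p]$ \emph{admissible} if $f\leq\eta$ for all pairs of points of $S$ at distance $t\leq1/p$ or $t\geq\sqrt2-1/p$. The value $\rho^p$ is always admissible. When $d\geq4$, Lemma~\ref{L:NC}-(iii) bounds the diameter of $S$ by $\sqrt2+C/\sqrt d$. If moreover $\lambda<\infty$, the pairs concerned satisfy $\psi(t)\leq e^{-\lambda}(1+C/p+C/\sqrt d)$, and there is an admissible $\eta$ with
\begin{equation}\label{eta}
\eta\leq C\exp(-\lambda p+Cp/\sqrt d)\,.
\end{equation}

For any admissible $\eta$ we have
\begin{equation}\label{key}
h+\tfrac12fg\leq g+4\eta\,g\,1_{\{x\neq y\}}\quad\mbox{on } S^2\,.
\end{equation}
To see this, consider $g-fg/2=(1-f)(1-f/2)$ in three ranges. For $t\leq1.4$, \eqref{p1} gives $f\leq z^2$ with $z=1-h\in[0,1]$, and $(1-z^2)(1-z^2/2)\geq1-z=h$. For $1.4<t<\sqrt2-1/p$, we have $g-fg/2\geq1-2\rho^p\geq1-1/p\geq h$. For larger $t$, we have $g-fg/2\geq1-2\eta\geq h-4\eta g$.

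Comparison of \eqref{key} with Theorem~\ref{Th:simplex} leaves very little room for the term $fg$. This forces the support to split into groups.

\begin{lem}\label{L:groups}
Suppose that $\eta$ is admissible and that $\epsilon=(d+1)\eta\leq p^{-5}$. Then $S$ is the disjoint union of $d+1$ compact groups $S_0,\ldots,S_d$, with masses $m_i=\mu(S_i)=1+\SO(\epsilon)$, such that $f\leq\eta$ within each group and $g\leq1/10$ between different groups. For $x\in S_i$, define
\[
A(x)=\int_{S_i}f(x,y)\,\dd\mu(y)\,,\qquad B(x)=\int_{S\setminus S_i}g(x,y)\,\dd\mu(y)\,.
\]
Then $\bar B=\int B\,\dd\mu=\SO(\epsilon)$ and
\begin{equation}\label{balance}
B(x)=A(x)+1-m_i\,.
\end{equation}
The distance between two points $x,x'$ of the same group differs from $0$ or from $L$ by at most
\begin{equation}\label{short-long}
C\left\{[B(x)+B(x')+\bar B]/p\right\}^{1/2}\leq\epsilon^{1/4}\leq1/p\,.
\end{equation}
\end{lem}

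\begin{proof}
Let $H=I_\mu[h]$. By \eqref{h-bound} and \eqref{key}, $M\leq M^2/(d+1)\leq H\leq(1+4\eta)M-I_\mu[fg]/2$. The three nonnegative numbers $M-(d+1)$, $H-M$ and $I_\mu[fg]$ are therefore $\SO(\epsilon)$.

We next make the last bound pointwise. Let $V(x)=\int h(x,y)\dd\mu(y)$. For $\alpha\geq0$, \eqref{h-bound} applied to $\mu+\alpha\delta_x$ gives $H+2\alpha V(x)+\alpha^2\geq M+2\alpha$. The choice $\alpha=\max\{0,1-V(x)\}$ yields $V(x)\geq1-(H-M)^{1/2}$. Integrating \eqref{key} in $y$ only, we obtain
\begin{equation}\label{pointwise}
\int(fg)(x,y)\,\dd\mu(y)\leq2\,[1+4\eta-V(x)]\leq\gamma\quad\mbox{for all } x\in S\,,\quad\mbox{with } \gamma=C\sqrt\epsilon\,.
\end{equation}
For $x,x',y\in S$, Lemma~\ref{L:NC}-(ii) gives
\[
|(fg)(x',x)-(fg)(x',y)|\leq|g(x',x)-g(x',y)|\leq[2f(x,y)]^{1/2}\,.
\]
We integrate this against the probability measure $g(x,y)\dd\mu(y)$ and use \eqref{pointwise} at $x$ and at $x'$. This gives $(fg)(x',x)\leq\gamma+(2\gamma)^{1/2}$, so each pair in $S$ has either $f\leq1/10$ or $g\leq1/10$.

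As $\sqrt f$ satisfies the triangle inequality on $S$, the relation $f\leq1/10$ is an equivalence. Its classes $S_i$ are relatively open in $S$, hence finite in number and compact. Equation \eqref{balance} is just $U(x)=1$. Moreover, $|m_i-1|\leq A(x)+B(x)\leq2\int(fg)(x,y)\dd\mu(y)\leq2\gamma$. In particular $1/2\leq m_i\leq2$, and integration in $x$ shows that $\bar B$ and $\sum_i|m_i-1|$ are $\SO(\epsilon)$. Since $\sum_im_i=d+1+\SO(\epsilon)$, there are exactly $d+1$ classes.

Finally, let $x,x'\in S_i$, and draw independent points $w_j\in S_j$, $j\neq i$, with distributions $\mu|_{S_j}/m_j$. By \eqref{basic},
\begin{equation}\label{random}
\mathsf{E}\sum_jb^2(x,w_j)\leq CB(x)/p\,,\qquad \mathsf{E}\sum_{j\neq k}b^2(w_j,w_k)\leq C\bar B/p\,,
\end{equation}
and likewise for $x'$. Choose a realisation for which the total of these three sums does not exceed its mean. Lemma~\ref{L:rigid} of the Appendix then gives \eqref{short-long}. As $L>\sqrt2$ and $\eta$ is admissible, $f(x,x')\leq\eta$.
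\end{proof}

\section{Optimal design measures}

\subsection{Optimal designs for large $p$}\label{S:large-p}

By a \emph{symmetric bipyramid} we mean a measure on $d+2$ points $w_1,\ldots,w_d,z_+,z_-$ of the following form. The $w_j$ have equal weights and form a regular $(d-1)$-simplex. The apexes $z_\pm$ have equal weights, lie on the axis of that simplex, and are mirror images of each other in its hyperplane. All pairs of points other than $\{z_+,z_-\}$ are called edges. For $d=1$ the support consists of three equally spaced points, and for $d=2$ it is a rhombus.

\begin{thm}\label{Th:main}
There is a constant $C$, depending on $\psi$ only, such that the following holds for all $d\geq1$ and $p\geq C\log(d+1)$.

(i) If $\ell>0$, the optimal measure is unique up to isometry and is a symmetric bipyramid. Its edges have lengths $1+\SO(\ell^{p-1})$, each $w_j$ has weight $[1+\SO(\ell^p)]/(d+1)$, each apex has weight $[1+\SO(\ell^p)]/[2(d+1)]$, and
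\begin{equation}\label{value}
\max\phi_p=\frac d{d+1}+\frac{\ell^p}{2(d+1)^2}\left[1+\SO(p\,\ell^{p-2})\right].
\end{equation}

(ii) If $\ell=0$, the optimal measures are exactly the isometric copies of the $\xi_\alpha$, $\alpha\in[0,1]$.
\end{thm}

\begin{proof}
All the measures described fit into a ball of radius 2. It is therefore enough to prove the theorem for a ball containing $\SX$, and we assume that $\SX$ is a ball. Besides $p\geq p_0$, we shall only use that every optimal measure has an admissible $\eta$ with
\begin{equation}\label{condition}
(d+1)\,\theta\leq c_1\,,\qquad\mbox{where } \theta=(\eta/p)^{1/2}\,,
\end{equation}
for a small constant $c_1\leq1$ depending on $\psi$. When $p\geq C\log(d+1)$ this holds with $\eta=\rho^p$. As $\eta\leq\rho^p$, condition \eqref{condition} implies $\epsilon\leq(p\eta)^{1/2}\leq\eta^{1/3}\leq p^{-5}$, so Lemma~\ref{L:groups} applies. We call a pair within a group \emph{short} or \emph{long} according to whether its distance is close to 0 or to $L$. A group is \emph{split} if it contains a long pair.

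\medskip\noindent\emph{Step 1: at most one group is split.}
Let $k$ be the number of split groups and $B_i=\max_{S_i}B$. In a group that is not split, \eqref{basic} and \eqref{short-long} give $f\leq\epsilon^6\leq\eta^2$. Summing \eqref{balance} over the groups and using $M\geq d+1$, we get
\begin{equation}\label{sumB}
\sum_{i=0}^dB_i\leq2k\eta+2(d+1)\eta^2\leq(2k+1)\,\eta\,.
\end{equation}
For $x,x'\in S_i$ and $y,y'\in S_j$, $i\neq j$, Lemma~\ref{L:NC}-(ii) gives
\[
g(x,y)+g(x',y')-g(x,y')-g(x',y)=\langle u_x-u_{x'},u_y-u_{y'}\rangle\leq2\eta\,.
\]
Dropping $g(x',y')$ and averaging over $x'$ and $y'$, we obtain
\begin{equation}\label{cross}
g(x,y)\leq2B_i+2B_j+2\eta\,.
\end{equation}

Suppose that $k\geq2$. By \eqref{sumB}, two of the split groups have $B_i\leq(2k+1)\eta/(k-1)\leq5\eta$. Take a long pair $x,x'$ in the first and a long pair $y,y'$ in the second. By \eqref{cross} and \eqref{basic}, $|b|\leq C\theta$ on $\{x,x'\}\times\{y,y'\}$. By \eqref{random} and Markov's inequality, we can choose one point $w_j$ in each of the other $d-1$ groups so that
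\[
\sum_{j\neq l}b^2(w_j,w_l)\leq C(d-1)\theta^2\,,\qquad \sum_jb^2(z,w_j)\leq C\theta^2\quad\mbox{for } z\in\{x,x',y,y'\}\,.
\]
Lemma~\ref{L:four} of the Appendix gives $\theta\geq c/d$, which contradicts \eqref{condition} if $c_1$ is small enough. Hence $k\leq1$. It now follows from \eqref{sumB}, \eqref{cross} and \eqref{short-long} that $|b|\leq C\theta$ for \emph{all} pairs in different groups, and that short pairs have distance at most $C\theta$.

\medskip\noindent\emph{Step 2: the two points of a short pair coincide.}
Let $x,x'\in S_i$ be a short pair whose distance $r$ is maximal among all short pairs, and suppose that $r>0$. Let $z$ move on the segment $[x,x']$, which has unit direction $u$. For $y\in S\setminus S_i$ we have $|b(z,y)|\leq C\theta$. By \eqref{well}, the second derivative of $g(z,y)$ along the segment satisfies
\[
4\,G''(b)\,[u\TT(y-z)]^2-2\,G'(b)\geq cp\,[u\TT(y-z)]^2-Cp\,\theta\,.
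\]
For any choice of points $w_j\in S_j$, $j\neq i$, the Gram matrix of the $d$ vectors $w_j-z\in\R^d$ differs from $(\Ib+\one\one\TT)/2$ by $\SO(\theta)$ in each entry. By \eqref{condition} its eigenvalues exceed $1/4$, so that $\sum_j[u\TT(w_j-z)]^2\geq1/4$. Averaging over the $w_j$ shows that the contribution of $S\setminus S_i$ to $U(z)$ has second derivative at least $cp/8-Cp(d+1)\theta$. This is at least $cp/16$ if $c_1$ is small enough.

By \eqref{far}, the points $y\in S_i$ that form a long pair with $x$ contribute only $\SO(p^2\rho^{p-2})$ to the second derivative. The remaining points of $S_i$ lie within $2r$ of both $x$ and $x'$. For them, with $z_0=(x+x')/2$, \eqref{basic} gives $g(x,y)+g(x',y)-2g(z_0,y)\geq-2(2r)^{24}$. Altogether,
\[
U(x)+U(x')-2\,U(z_0)\geq cp\,r^2-Cr^{24}>0\,,
\]
which contradicts Lemma~\ref{L:NC}-(i). Hence $r=0$.

Every group that is not split is thus a single point. A split group has exactly two points. Indeed, among three of them two would lie on the same side of the hyperplane through the other $d$ groups, and Lemma~\ref{L:rigid} would bound their distance by $Cd\,\theta<1$.

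If no group is split, then $A=0$, and \eqref{balance} gives $\sum_iB_i=d+1-M\leq0$. So $B=0$, all $m_i$ equal 1, and $\xi^*$ is a copy of $\xi_0$. By \eqref{xi-alpha}, this is possible only if $\ell=0$.

\medskip\noindent\emph{Step 3: location of the $d+2$ points.}
Suppose now that $S_0=\{z_+,z_-\}$ and $S_j=\{w_j\}$, $j=1,\ldots,d$. Let $\omb=(\omega_1,\ldots,\omega_d,\omega_+,\omega_-)$ collect the $\mu$-masses of these points, and let $\eb=(e_{ij})$ collect the values of $b$ on the edges. By Lemma~\ref{L:rigid}, $\|z_+-z_-\|=T(\eb)$, and every small vector $\eb$ corresponds to a configuration, which can be placed in $\SX$. With $\Lambda(\eb)=\psi^p[T(\eb)]$, the pair $(\omb,\eb)$ therefore minimises
\begin{equation}\label{J}
J+d+1=\sum_{j=1}^d(\omega_j-1)^2+(\omega_++\omega_--1)^2-2\,\omega_+\omega_-\Lambda(\eb)+2\sum_{\mathrm{edges}\ \{i,j\}}\omega_i\omega_j\,G(e_{ij})\,.
\end{equation}
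Summing \eqref{balance} over $w_1,\ldots,w_d$ and one apex gives
\begin{equation}\label{B-final}
B(z_\pm)+\sum_jB(w_j)=\omega_\mp\Lambda(\eb)+d+1-M\leq2\Lambda(\eb)\,.
\end{equation}
By \eqref{basic}, $\|\eb\|^2\leq C\Lambda(\eb)/p$. Writing $\ell'=\psi[T(\eb)]\leq\rho$, we deduce that
\[
|\ell'-\ell|\leq C\|\eb\|\leq C(\ell')^{p/2}\leq\ell'/p^2\,.
\]
If $\ell=0$, this forces $\ell'=0$. Then $\eb=0$, $A=B=0$ and all $m_i$ equal 1, so $\xi^*$ is a copy of some $\xi_\alpha$. Since all $\xi_\alpha$ have the same criterion value, (ii) is proved.

Let $\ell>0$ from now on. Then $(\ell')^p\leq2\ell^p$, so that $\|\eb\|\leq\ell^{p/2}$. Throughout the ball $\|\eb\|\leq\ell^{p/2}$ we have $\psi(T)=\ell\,[1+\SO(\ell^{p/2-1})]$, and Lemma~\ref{L:rigid} and \eqref{far} give
\begin{equation}\label{Lambda}
\Lambda=\ell^p\,[1+\SO(1/p)]\,,\qquad \|\nabla\Lambda\|\leq Cp\,\ell^{p-1}\,,\qquad \|\nabla^2\Lambda\|\leq Cp^2\ell^{p-2}\,.
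\end{equation}
Replacing $\eb$ by $0$ and both $\omega_\pm$ by $m_0/2$ cannot decrease \eqref{J}. With \eqref{well}, this yields
\[
cp\sum_{\mathrm{edges}}\omega_i\omega_j\,e_{ij}^2\leq2\,\omega_+\omega_-\Lambda(\eb)-\frac{m_0^2}2\Lambda(0)\leq\frac{m_0^2}2\,[\Lambda(\eb)-\Lambda(0)]\leq Cp\,\ell^{p-1}\|\eb\|\,.
\]
The second expression is thus nonnegative, so $4\omega_+\omega_-/m_0^2\geq1-\SO(1/p)$ and $\omega_\pm\geq1/3$. Comparing the two extreme expressions then gives $\|\eb\|\leq C_1\ell^{p-1}$ for some constant $C_1$. Every optimal measure, with any labelling of its $w_j$ and of its apexes, therefore gives a minimiser of \eqref{J} on the convex set
\[
\Omega=[1/3,2]^{d+2}\times\{\eb:\|\eb\|\leq C_1\ell^{p-1}\}\,.
\]

\medskip\noindent\emph{Step 4: uniqueness and symmetry.}
We differentiate \eqref{J} twice, at a point of $\Omega$, in a direction $(\dot\omb,\dot\eb)$. With $\Lambda$ held fixed, the first three terms give
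\[
2\sum_{j=1}^d\dot\omega_j^2+2(1-\Lambda)(\dot\omega_++\dot\omega_-)^2+2\Lambda\,(\dot\omega_+^2+\dot\omega_-^2)\geq\ell^p\|\dot\omb\|^2\,.
\]
By \eqref{well}, we have $G''(e_{ij})\geq cp$, $\sum G(e_{ij})\leq Cp\|\eb\|^2$ and $\sum|G'(e_{ij})\dot e_{ij}|\leq Cp\|\eb\|\|\dot\eb\|$. Using also \eqref{Lambda}, the full second derivative is at least
\[
(\ell^p-Cp\,\ell^{2p-2})\|\dot\omb\|^2+(cp-Cp^2\ell^{p-2})\|\dot\eb\|^2-Cp\,\ell^{p-1}\|\dot\omb\|\|\dot\eb\|\,.
\]
This form is positive definite because $p\,\ell^{p-2}\leq p\,\rho^{p-2}$ is small. So \eqref{J} is strictly convex on $\Omega$ and has a single minimiser there. This proves uniqueness up to isometry. It also shows that the masses and edge lengths are invariant under permutations of the $w_j$ and under exchange of the apexes, so $\xi^*$ is a symmetric bipyramid.

The estimates for the edges and weights follow from $\|\eb\|\leq C_1\ell^{p-1}$, \eqref{B-final} and \eqref{balance}. Evaluating \eqref{J} at $(d+1)\xi_{1/2}$ and at $\mu$, we find
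\[
\frac{\ell^p}2\leq M-d-1\leq\frac{m_0^2}2\Lambda(\eb)-(m_0-1)^2\leq\frac{\Lambda(\eb)}{2-\Lambda(\eb)}\,.
\]
Since $\Lambda(\eb)=\ell^p+\SO(p\,\ell^{2p-2})$ and $\max\phi_p=1-1/M$, we obtain \eqref{value}.
\end{proof}

For large $p$, the simplex design is thus optimal if and only if the two kernels coincide at distance $L$. Part (ii) also gives all solutions of the simplified problem of \citet{Y}. The indicator of $t=1$ lies below every power of $\psi(t)=\max\{0,t^2(2-t^2)\}^3$, a function that satisfies (A1), (A2) and $\ell=0$. The solutions of the simplified problem are therefore exactly the copies of the $\xi_\alpha$.

\subsection{Optimal designs for large $d$}\label{S:large-d}

A lower bound on $p$ of order $\log d$ cannot be avoided in Theorem~\ref{Th:main}, because another design takes over in high dimension. The proof below starts from the method of polynomial interpolation and positive definite kernels that is familiar on spheres (cf.\ \citet{CK} and \citet{BGMPV}). Additional terms are needed since the support is not known in advance to lie on a sphere.

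\begin{thm}\label{Th:cross}
Suppose that $\lambda<\infty$. There are constants $p_0$ and $C$, depending on $\psi$ only, such that for $p_0\leq p\leq(\log d-C)/\lambda$ the optimal measure is unique up to isometry. It is uniform on the $2d$ vertices of a regular cross-polytope with edge length $1+\SO(e^{-\lambda p}/d)$.
\end{thm}

\begin{proof}
Let $\zeta=e^{-\lambda p}\leq\rho^p$. By assumption, $d\zeta$ exceeds a constant that we may take as large as we wish. Let $F(s)=\psi^p(\sqrt s)$. We have $F'(1)=0$ and, for $|s-1|\leq1/p$, $-Cp\leq F''(s)\leq-cp$ and $F'(2s)=\SO(p\zeta)$. By the intermediate value theorem, there is an $s=1+\SO(\zeta/d)$ such that
\begin{equation}\label{stationary}
(d-1)F'(s)+F'(2s)=0\,.
\end{equation}
We place the origin at the mean of $\xi^*$, divide all coordinates by $\sqrt s$, and define $b,r_x,\sigma,v$ in the new coordinates. Then $g=\widetilde G(b)=1-F[s(1-b)]$. The estimates of Lemma~\ref{L:NC}-(iii) remain valid, and they give
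\begin{equation}\label{small}
\sigma=\SO(d^{-1/2})\,,\qquad |v|\leq2\,,\qquad \int v^2(x,y)\,\dd\xi^*(y)=\SO(1/d)\qquad\mbox{on } S\,.
\end{equation}

Let $q(b)=q_0+q_1b+q_2b^2+q_3b^3$ agree with $\widetilde G$ at $-1,0,1$ and have the same derivative at 0. Then $q_0=1-F(s)=\SO(p\zeta^2/d^2)$, $q_1=sF'(s)=\SO(p\zeta/d)$, and
\[
q_2=1-q_0-F(2s)/2=1+\SO(\zeta)\,,\qquad q_3=F(2s)/2-q_1\in[\zeta/4,\zeta]\,.
\]
Define $\beta=2q_2-d\,q_1$, $\kappa=(\beta-3q_3)/2=1+\SO(p\zeta)$ and
\[
R=\widetilde G(b)-q(b)+2\kappa\,\sigma\,b^2(1-b)\,.
\]
We claim that $R\geq0$ on $S^2$, with equality only if $b=0$ or $x=\pm y$. Note that $1+b+2\sigma=\|x+y\|^2$, so $b\geq-3/2$ on $S^2$.

Consider first $-3/2\leq b\leq-3/4$. The function $\widetilde G(b)-q(b)-\kappa b^2(1-b^2)$ vanishes at $-1$, and so does its derivative, by \eqref{stationary}. Its second derivative is $12b^2-4+\SO(p^2\rho^{p-2})>0$. The function is thus nonnegative, and $R\geq\kappa b^2(1-b)\|x+y\|^2$.

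Consider next $-3/4\leq b\leq1$. Inequality \eqref{p1} gives $\widetilde G(b)\geq2b^2-b^4-C|s-1|(1-b)$. The polynomial $q(b)-b^2$ vanishes at 1 and has coefficients $\SO(p\zeta)$. Hence
\[
\widetilde G(b)-q(b)\geq(1-b)\,[b^2(1+b)-Cp\zeta]\,,
\]
and so $\widetilde G(b)-q(b)\geq b^2(1-b)/8$ when $|b|\geq1/p$. For $|b|\leq1/p$ the same bound follows from \eqref{well} and Taylor's formula. Thus $R\geq b^2(1-b)/16$, and the claim is proved.

We now substitute $b=v-\sigma$, which gives
\[
g-R=q_0+q_1(v-\sigma)+q_2(\sigma^2-2v\sigma)+(q_2-\beta\sigma)v^2+(q_3+2\kappa\sigma)v^3+\SO[\sigma^2(|v|+|\sigma|)]\,.
\]
Write $v^2=\Pi+(1+2\sigma+4r_xr_y)/d$, where
\[
\Pi=4\,\mathrm{trace}\left[(xx\TT-\|x\|^2\Ib/d)(yy\TT-\|y\|^2\Ib/d)\right].
\]
The constant multiples of $\sigma$ cancel, because $(2q_2-\beta)/d=q_1$. With $N=\int r_x^2\,\dd\xi^*(x)$, \eqref{centred} and \eqref{small} yield
\begin{equation}\label{expansion}
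I_{\xi^*}[g]=q_0+\frac{q_2}d+I_{\xi^*}\left[R+q_2\sigma^2+(q_2-\beta\sigma)\Pi+(q_3+2\kappa\sigma)v^3\right]+\SO(N/\sqrt d)\,.
\end{equation}
Both kernels $Z=\Pi$ and $Z=v^3$ are positive semidefinite and satisfy $\int|Z(x,y)|\dd\xi^*(y)\leq C/d$ on $S$. For $\alpha>0$ and any real $\alpha'$, we therefore have
\[
\alpha\,I_{\xi^*}[(\alpha+\alpha'\sigma)Z]=I_{\xi^*}[(\alpha+\alpha'r_x)(\alpha+\alpha'r_y)Z]-\alpha'^2I_{\xi^*}[r_xr_yZ]\geq-C\alpha'^2N/d\,.
\]
Since $I_{\xi^*}[\sigma^2]\geq2N$, we obtain
\[
I_{\xi^*}[g]\geq q_0+\frac{q_2}d+I_{\xi^*}[R]+N\left(2q_2-\frac C{\sqrt d}-\frac C{d\zeta}\right)\geq q_0+\frac{q_2}d+I_{\xi^*}[R]+N\,.
\]

The uniform measure on a cross-polytope with unit edges, in the new coordinates, gives $g$ the integral $(1-1/d)q(0)+[q(1)+q(-1)]/(2d)=q_0+q_2/d$. Optimality of $\xi^*$ thus forces $N=0$ and $R=0$ on $S^2$. All points of $S$ then have norm $1/\sqrt2$, and any two distinct ones are orthogonal or opposite. Equation \eqref{expansion} now forces $I_{\xi^*}[\Pi]=0$, that is, $\int xx\TT\dd\xi^*=\Ib/(2d)$. So $S$ lies on $d$ orthogonal axes, each of weight $1/d$. As the mean is zero, opposite points have equal weights.
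\end{proof}

\subsection{Location of the two transitions}\label{S:transitions}

The upper bound on $p$ in Theorem~\ref{Th:cross} and condition \eqref{condition} are both sharp, up to an additive constant in $p$.

\begin{thm}\label{Th:sharp}
Suppose that $\lambda<\infty$. There are constants $c,C,d_0,p_0$, depending on $\psi$ only, such that the following holds for $d\geq d_0$ and $p\geq p_0$.

(i) If $\lambda p\geq2\log d-\log\log d+C$, the conclusions of Theorem~\ref{Th:main}-(i) hold.

(ii) If $\lambda p\leq2\log d-\log\log d-C$, the number of support points of any optimal measure is at least $d+1+c\,\min\{d,\,d^2e^{-\lambda p}/p\}$, which exceeds $d+2$.

(iii) If $\lambda p\geq\log d$, no uniform measure on the $2d$ vertices of a regular cross-polytope is optimal.
\end{thm}

\begin{proof}
(i) For large $d$ we have $\ell>0$, and the right-hand side of \eqref{eta} decreases with $p$. If $\lambda p\geq2\log d-\log\log d+C'$ and $d$ is large enough, there is thus an admissible $\eta\leq Ce^{-C'}d^{-2}\log d$. Since $p\geq(\log d)/\lambda$, condition \eqref{condition} holds for a suitable constant $C'$, and the proof of Theorem~\ref{Th:main} applies.

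(ii) We may suppose that $S$ has a finite number $n$ of points. By \eqref{h-bound} and \eqref{key},
\[
2M-(d+1)\leq I_\mu[h]\leq M+4\eta\Big[M-\sum_{x\in S}\mu(\{x\})^2\Big]\leq M+4\eta\,(M-M^2/n)\,.
\]
As $M-M^2/n\leq n-M\leq n-d-1$, we get
\begin{equation}\label{count}
M-d-1\leq4\eta\,(n-d-1)\,.
\end{equation}
Let $\zeta=e^{-\lambda p}$. Here $p=\SO(\log d)$, so we can take $\eta\leq C\zeta$ by \eqref{eta}. Also $\ell^p\geq\zeta/2$, since $L=\sqrt2+\SO(1/d)$.

Take a centred regular simplex with unit edges and vertices $x_i$. The mirror image of $x_i$ is $-(1+2/d)x_i$. Two mirror images are thus at distance $1+2/d$, where $g\leq Cp/d^2$ by \eqref{well}. Let $\nu$ give mass $1/2$ to each of $k$ vertices and to their mirror images, and mass 1 to the other vertices. Then
\[
M\geq-J(\nu)\geq d+1+k\,\ell^p/2-Ck^2p/d^2\,.
\]
For $k=\lfloor c\min\{d,d^2\zeta/p\}\rfloor$ with $c$ small, the right-hand side is at least $d+1+k\zeta/8$, and \eqref{count} gives $n-d-1\geq k/C$. If $\lambda p\leq2\log d-\log\log d-C'$, then $d^2\zeta/p\geq\lambda e^{C'}/2$. Hence $k$ is as large as we wish when $C'$ and $d_0$ are large, and (ii) follows.

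(iii) Suppose that such a measure is optimal, and let $f_0$ be the value of $f$ at two opposite vertices. Then $(2-f_0)/(2d)\leq I_{\xi^*}[g]\leq1/(d+1)$, so $f_0\geq2/(d+1)$. On the other hand, by Lemma~\ref{L:NC}-(iii), opposite vertices are at distance $\sqrt2+\SO(d^{-1/2})$. Hence $f_0\leq\exp(-\lambda p+Cp/\sqrt d)\leq d^{-1+\SO(1/\sqrt d)}$, a contradiction for large $d$.
\end{proof}

\section{An example}\label{S:example}

Take the Gaussian kernels $\Psi_0(t)=\exp(-t^2)$ and $\Psi_1(t)=\exp(-2t^2)$. In the original unit of length, $\psi=4y(1-y)$ with $y=\exp(-t^2)$. Assumptions (A1) and (A2) hold with $\Delta=(\log2)^{1/2}$, and
\[
\ell=2^{-2/d}\,(1-2^{-2-2/d})\,,\qquad \lambda=\log(4/3)\,.
\]
In the plane, the optimal design for all large $p$ is a rhombus with sides close to $\Delta$. Its weights are close to $1/3$ on the short diagonal and to $1/6$ on the long one. Its advantage over the equilateral triangle is asymptotic to $(7/16)^p/18$. In high dimension, the cross-polytope is optimal from $p_0$ up to $p\simeq3.48\log d$, and the bipyramid from $p\simeq6.95\log d-3.48\log\log d$ onwards.

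Gains as small as the one in \eqref{value} are easily missed by a numerical search. This may explain why \citet{Y} obtained a triangle for two Mat\'ern kernels with $p=10$.

\section{Conclusions}

We have determined the $\phi_p$-optimal design measures in every dimension, for all $p$ above a threshold of order $\log(d+1)$. Unless the kernels coincide at one particular distance, the regular simplex of the limiting problem is replaced by a unique bipyramid with $d+2$ support points. In high dimension the cross-polytope is optimal for smaller $p$, and both transitions are governed by the single number $\psi(\sqrt2\,\Delta)$.

Some questions remain open. We have not computed numerical values of $p_0$ and $C$, so we make no claim for a prescribed small exponent such as $p=2$. Between the two transitions we have bounded the number of support points from below, but have not identified the optimal measure.

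\appendix
\section*{Appendix}
\section{Notes on nearly regular simplices}

All constants in this appendix are absolute. We start from the identity
\begin{equation}\label{mixed}
2\,(x-z)\TT(y-z')=b(x,y)-b(x,z')-b(z,y)+b(z,z')\,.
\end{equation}
Let $w_1,\ldots,w_n\in\R^d$ have mean zero and let $\Wb$ be the matrix with columns $w_j$. Let $\Eb$ be the $n\times n$ matrix with zero diagonal and off-diagonal elements $b(w_j,w_k)$, and suppose that its Frobenius norm satisfies $\|\Eb\|\leq1/2$. For $x\in\R^d$, set $\bb_x=(b(x,w_1),\ldots,b(x,w_n))\TT$ and
\[
\Pb=\Ib-\one\one\TT/n\,,\qquad \Qb=(\Ib+\Pb\Eb\Pb)^{-1}\,,\qquad \ab_x=\Pb\,(\bb_x-\Eb\one/n)\,.
\]
Averaging \eqref{mixed} over $z,z'\in\{w_1,\ldots,w_n\}$ gives $2\Wb\TT\Wb=\Pb+\Pb\Eb\Pb$, $2\Wb\TT x=\ab_x$ and
\[
2\,x\TT y=b(x,y)+\frac1n-\frac{\one\TT(\bb_x+\bb_y)}n+\frac{\one\TT\Eb\one}{n^2}\,.
\]
The matrix $\Pb+\Pb\Eb\Pb$ is positive definite on the orthogonal complement of $\one$, with inverse $\Qb$ there. So the $w_j$ span a space of dimension $n-1$. The components $x^\parallel$ and $x^\perp$ of $x$ in that space and in its orthogonal complement satisfy $2(x^\parallel)\TT y^\parallel=\ab_x\TT\Qb\ab_y$ and
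\begin{equation}\label{perp}
2\,(x^\perp)\TT y^\perp=b(x,y)+\frac1n-\frac{\one\TT(\bb_x+\bb_y)}n+\frac{\one\TT\Eb\one}{n^2}-\ab_x\TT\Qb\ab_y\,.
\end{equation}

\subsection{One pair of apexes}

\begin{lem}\label{L:rigid}
For points $w_1,\ldots,w_d,x,x'$ in $\R^d$, let $\eb$ be the vector of the values of $b$ on all pairs except $\{x,x'\}$. There are absolute constants $c,C$ and a smooth function $T$ on $\{\|\eb\|\leq c\}$, with $T(0)=L$ and with gradient and Hessian bounded by $C$ in Euclidean and operator norm, such that the following holds when $\|\eb\|\leq c$.

The $w_j$ span an affine hyperplane containing neither $x$ nor $x'$. If $x$ and $x'$ are on the same side of it, then $\|x-x'\|\leq C\|\eb\|$. If they are on opposite sides, then $\|x-x'\|=T(\eb)$. Every vector with $\|\eb\|\leq c$ comes from a configuration of the second type, which is unique up to isometry.
\end{lem}

\begin{proof}
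Take $n=d$ above. We have $\|\ab_x\|=\SO(\|\eb\|)$. Equation \eqref{perp} with $y=x$ expresses $\tau_x=\|x^\perp\|$ as a function of $\eb$, with $2\tau_x^2=1+1/d+\SO(\|\eb\|)$. Thus $\tau_x=L/2+\SO(\|\eb\|)$, and the same holds for $x'$. Moreover,
\[
\|x-x'\|^2=\tfrac12(\ab_x-\ab_{x'})\TT\Qb\,(\ab_x-\ab_{x'})+(\tau_x\mp\tau_{x'})^2\,,
\]
with the minus sign when the two points are on the same side. In that case the right-hand side is $\SO(\|\eb\|^2)$. With the plus sign it equals $L^2+\SO(\|\eb\|)$, and we define $T(\eb)$ as its square root.

The formulas for $\tau_x$, $\tau_{x'}$ and $T$, and these estimates, remain valid for complex $\eb$ in a ball of absolute radius. So $T$ is holomorphic and bounded by 3 on such a ball. Cauchy's inequalities along complex lines bound its first two directional derivatives on the ball of half that radius.

Conversely, given $\eb$, choose $\Wb$ with columns in $\R^{d-1}$ such that $2\Wb\TT\Wb=\Pb+\Pb\Eb\Pb$. Solve $2\Wb\TT x^\parallel=\ab_x$, do the same for $x'$, and take $\tau_x$ and $-\tau_{x'}$ as last coordinates. Expanding the squared distances returns the prescribed values of $b$. Uniqueness holds because $\eb$ determines all pairwise distances.
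\end{proof}

\subsection{Two pairs of apexes}

\begin{lem}\label{L:four}
Let $w_1,\ldots,w_{d-1},x,x',y,y'\in\R^d$ satisfy $\|x-x'\|\geq1.2$ and $\|y-y'\|\geq1.2$. Suppose that $|b|\leq\theta$ on $\{x,x'\}\times\{y,y'\}$, that $\|\Eb\|^2\leq(d-1)\theta^2$, and that $\|\bb_z\|\leq\theta$ for $z\in\{x,x',y,y'\}$. Then $\theta\geq c/d$ for an absolute constant $c>0$.
\end{lem}

\begin{proof}
For $d=1$, \eqref{mixed} gives $2|x-x'|\,|y-y'|\leq4\theta$, which is enough. Let $n=d-1\geq1$. We may assume that $d\,\theta$ is smaller than a suitable absolute constant. For $z,z'\in\{x,x',y,y'\}$ we have $\|\ab_z\|\leq2\theta$, and \eqref{perp} becomes
\[
2\,(z^\perp)\TT z'^\perp=b(z,z')+1/n+\SO(\theta)\,.
\]
The four vectors $z^\perp$ lie in a plane and have norm at most 2. Set $X=x^\perp-x'^\perp$, $Y=y^\perp-y'^\perp$ and $Z=x^\perp+x'^\perp$. Then $\|X\|\geq1$ and $\|Y\|\geq1$, while $X\TT Y$, $Z\TT X$ and $Z\TT Y$ are all $\SO(\theta)$. So $X$ and $Y$ form a nearly orthogonal basis of the plane, and $\|Z\|=\SO(\theta)$. But $Z\TT y^\perp=1/n+\SO(\theta)$, whence $1/n=\SO(\theta)$.
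\end{proof}

\end{document}
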